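# A SHORT PROOF OF ROCKE'S THEOREM ON OUTLIER REJECTION BY *S*-ESTIMATORS, WITH A CORRECTED HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

Rocke (1996) stated that an $S$-estimator with a fixed $\rho$ function and a fixed breakdown point has a rejection probability that tends to zero with the dimension, and gave the exponential rate for normal data. We prove the first assertion whenever the Mahalanobis distances concentrate, and the second in full. The proof uses the monotonicity of the tuning equation and the convergence of $L^q$ norms to the supremum. It needs no central limit theorem, tail expansion, Stirling formula or derivative of $\rho$. The original hypothesis for the first assertion, ellipticity with finite fourth moments, is not sufficient: the multivariate $t$ is a counterexample. Among elliptical families with a fixed marginal and no mass at the center, we determine exactly those for which the assertion holds for every $\rho$.

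*AMS subject classifications.* 62H12, 62F35.

*Key words and phrases.* Asymptotic rejection probability, breakdown point, elliptical distribution, Laplace's principle.

**1. Introduction.** Rocke (1996) identified a weakness of the $S$-estimators of Rousseeuw and Yohai (1984) and Davies (1987). If one $\rho$ function is rescaled to give the same breakdown point in each dimension $p$, then the probability $\alpha_p$ that a normal observation gets weight zero is exponentially small in $p$. Observations that are wildly improbable under the model therefore keep a positive weight. This finding led to $\rho$ functions that depend on the dimension [Maronna, Martin and Yohai (2006), Chapter 6; Maronna and Yohai (2017); Leung, Yohai and Zamar (2017)]. These authors, like Rocke, explain it by the concentration of normal data near a sphere.

Rocke's Theorem 1 makes two assertions: that $\alpha_p\to0$ under a fixed elliptical distribution with finite fourth moments, and that $\ln\alpha_p$ is asymptotic to an explicit multiple of $p$ under normality. His proof is the only one we know. It applies a central limit theorem to the squared distance, approximates the tuning constant, substitutes that approximation into the leading term of an expansion of the $\chi^2$ tail, and finishes with Stirling's formula. The errors of these approximations are not estimated.

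The proof in Section 2 has two steps. We trap the tuning constant between two multiples of the typical distance, which leaves no approximation error to control. We then write the normal tail probability as a ratio of two moments of order $p-1$ and take roots, which leaves no integral or normalizing constant to evaluate. The use of concentration and the limiting value of the tuning constant are due to Rocke, and both of our tools are classical. The first is the usual consistency argument for a monotone estimating equation [Huber (1964)]. The second is an elementary form of Laplace's principle. The tail rate is also a case of the theorem of Cramér (1938), whose usual proof combines an exponential upper bound with a change of measure. Here a one-line inequality gives both bounds.

We depart from the original statement in one respect. The first assertion is false in its printed generality, because the squared coordinates of an elliptical vector need not obey a central limit theorem. Our hypothesis covers every case in which that step of Rocke's argument is valid. Section 3 treats distances that do not concentrate, and Section 4 gives counterexamples.

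**2. Tuning and the rejection probability.** Let $\rho\colon[0,\infty)\to[0,\infty)$ be continuous, strictly increasing on $[0,c_0]$ and constant on $[c_0,\infty)$. By rescaling, take $c_0=1$ and $\rho(1)=1$. Fix $r\in(0,1)$, and call such a function *admissible* if $\rho(0)<r$. Define $M\in(0,1)$ and $k>1$ by

$$\rho(M)=r,\qquad k=1/M^2 .$$

The $S$-estimate from $x_1,\dots,x_n\in\mathbb R^p$ is the pair $(\mu,C)$, with $C$ positive definite, of smallest $|C|$ among those satisfying

$$n^{-1}\sum_{i=1}^n\rho\bigl([(x_i-\mu)^\top C^{-1}(x_i-\mu)]^{1/2}/c_p\bigr)=r .$$

In the usual case, $\rho(0)=0$ and $r\le1/2$, its asymptotic breakdown point is $r$ [Lopuhaä and Rousseeuw (1991)].

For each $p$ we are given an elliptical reference distribution with no mass at its center. Let $d_p$ be the Mahalanobis distance of a point drawn from it, computed with the true center and shape. The following are the quantities analyzed by Rocke.

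DEFINITION 1. The tuning constant $c_p$ and the asymptotic rejection probability (ARP) $\alpha_p$ are given by

$$\mathrm E\,\rho(d_p/c_p)=r,\qquad \alpha_p=\Pr(d_p>c_p). \tag{2.1}$$

For any positive random variable $d$, the function $c\mapsto \mathrm E\,\rho(d/c)$ falls continuously from $1$ to $\rho(0)$, and strictly once it is below $1$. Thus it equals $r$ at exactly one point, is larger to the left of that point and is smaller to the right. In particular, $c_p$ is well defined.

THEOREM 1. *Let $\rho$ be admissible, with $\rho$ and $r$ not depending on $p$.*

(a) *If $d_p/a_p\to1$ in probability for some constants $a_p>0$, then $\alpha_p\to0$.*

(b) *If the reference distribution is multivariate normal, then*

$$\lim_{p\to\infty}\frac{\ln\alpha_p}{p}=\frac{\ln k-k+1}{2}<0. \tag{2.2}$$

PROOF. (a) Fix $s$ and $t$ with $1<s<1/M<t$. Since $\rho$ is bounded and continuous,

$$\mathrm E\,\rho\Bigl(\frac{d_p}{sa_p}\Bigr)\to\rho(1/s)>r,\qquad \mathrm E\,\rho\Bigl(\frac{d_p}{ta_p}\Bigr)\to\rho(1/t)<r .$$

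By monotonicity, $sa_p<c_p<ta_p$ for all large $p$, and then

$$\Pr(d_p>ta_p)\le\alpha_p\le\Pr(d_p>sa_p). \tag{2.3}$$

The right side tends to zero because $s>1$.

(b) Now $d_p^2/p$ has mean $1$ and variance $2/p$, so (2.3) holds with $a_p=\sqrt p$. In polar coordinates, the density of $d_p/\sqrt p$ is proportional to

$$u^{p-1}e^{-pu^2/2}=h(u)^{p-1}e^{-u^2/2},\qquad\text{where } h(u)=ue^{-u^2/2}.$$

So if $U$ is the absolute value of a standard normal variable,

$$\Pr(d_p>x\sqrt p)=\frac{\mathrm E\bigl[(h(U)1_{\{U>x\}})^{p-1}\bigr]}{\mathrm E\bigl[h(U)^{p-1}\bigr]}. \tag{2.4}$$

If $Y\ge0$ has essential supremum $m\in(0,\infty)$, then $(\mathrm EY^q)^{1/q}\to m$ as $q\to\infty$, because

$$y\,\Pr(Y>y)^{1/q}\le(\mathrm EY^q)^{1/q}\le m\qquad\text{for }0<y<m.$$

The function $h$ increases on $[0,1]$ and decreases afterward. Hence for $x>1$ the $(p-1)$th root of (2.4) tends to $h(x)/h(1)$. Take $(p-1)$th roots in (2.3), let $p\to\infty$, and then let $s$ and $t$ tend to $1/M=\sqrt k$. This gives

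$$\alpha_p^{1/(p-1)}\to h(\sqrt k)/h(1)=\sqrt k\,e^{(1-k)/2}<1,$$

which is (2.2). □

REMARK 1. Rocke writes (2.2) as $\ln\alpha_p\approx0.5p(\ln k-k+1)$, having discarded terms of order $\ln p$. His argument for the first assertion takes $(d_p^2-pA)/\sqrt{pB}$ to be asymptotically normal, for positive constants $A$ and $B$. Whenever this is so, part (a) applies with $a_p=\sqrt{pA}$. Part (a) itself requires no moments. Sherlock and Elton (2012) give a condition on a spherical density that ensures concentration of this kind.

REMARK 2. Continuity and strict monotonicity of $\rho$ can be relaxed. Provided $c_p$ exists, it suffices that $\rho$ be bounded and nondecreasing, with $\rho(u)<r$ for $u<M$ and $\rho(u)>r$ for $u>M$, where $0<M<1$. In the proof, choose $1/s$ and $1/t$ among the continuity points of $\rho$.

2.1. *Example: the biweight and Winsorized squares.* In our normalization, the biweight and least Winsorized squares (LWS) functions are

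$$\rho_b(u)=1-\bigl(1-\min(u^2,1)\bigr)^3,\qquad \rho_{\rm LWS}(u)=\min(u^2,1).$$

Both are admissible, although the second is not differentiable at $1$. For $r=1/2$ they have $k=(1-2^{-1/3})^{-1}\approx4.847$ and $k=2$. Under normality, the limits in (2.2) are therefore about $-1.134$ and $-0.153$. These are the two rates in Rocke's Theorem 2.

2.2. *Nonincreasing weights.* The rest of that theorem says that the translated biweight has ARP at most that of LWS with the same $r$. Rocke deduces this from the inequality $\rho\ge\rho_{\rm LWS}$, to which he devotes an appendix. That inequality also has a short proof.

Let $\rho(u)=\int_0^u xw(x)\,dx$ be admissible with $w$ nonincreasing, as is the case for the translated biweight. For $0<u\le1$,

$$\rho(u)=u^2\int_0^1y\,w(uy)\,dy\ \ge\ u^2\int_0^1y\,w(y)\,dy=u^2 .$$

If $c_p$ is the tuning constant of $\rho$, it follows that $\mathrm E\,\rho_{\rm LWS}(d_p/c_p)\le r$. The tuning constant of LWS is thus at most $c_p$, and its ARP is at least $\alpha_p$.

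**3. Distances that do not concentrate.** The first step of the proof works equally well when the scaled distance has a random limit.

THEOREM 2. *Let $\rho$ and $r$ be as in Theorem 1. Suppose that, for some constants $a_p>0$, $d_p/a_p$ converges in distribution to a random variable $V$ with $\Pr(V>0)=1$. Let $\gamma$ solve $\mathrm E\,\rho(V/\gamma)=r$. Then*

$$\Pr(V>\gamma)\le\liminf_{p\to\infty}\alpha_p\le\limsup_{p\to\infty}\alpha_p\le\Pr(V\ge\gamma). \tag{3.1}$$

*In particular, if $V$ is unbounded, then $\liminf\alpha_p>0$.*

PROOF. Take $0<s<\gamma<t$, with neither $s$ nor $t$ an atom of $V$. Then $\mathrm E\,\rho(V/s)>r>\mathrm E\,\rho(V/t)$, so (2.3) holds for large $p$ as before. Its outer terms converge to $\Pr(V>t)$ and $\Pr(V>s)$. Let $t\downarrow\gamma$ and $s\uparrow\gamma$. □

To apply this to Rocke's statement, we must say what it means for an elliptical distribution to be fixed while $p$ varies. His proof treats the moments of one coordinate as constants. Accordingly, say that the family has a *fixed marginal* if, with center zero and shape the identity, the law of one coordinate does not depend on $p$. Another reading is considered in Section 4.

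The characteristic function of such a family is $\phi(\|\xi\|)$, with the same $\phi$ for all $p$. Schoenberg (1938) proved that if $\phi(\|\xi\|)$ is a characteristic function on $\mathbb R^p$ for every $p$, then $\phi(u)=\mathrm E\exp(-V^2u^2/2)$ for some random variable $V\ge0$ [see also Kingman (1972)]. An observation therefore has the law of $Vz$, where $z$ is standard normal in $\mathbb R^p$ and independent of $V$. Since there is no mass at the center, $V>0$. Schoenberg's theorem is used only to show that the next result covers all these families.

COROLLARY 1. *Fix $r\in(0,1)$ and let the reference distribution be that of $Vz$, with $V>0$ as above. Let $v$ be the essential supremum of $V$. Then $\alpha_p\to0$ for every admissible $\rho$ if and only if*

$$v<\infty\quad\text{and}\quad\Pr(V=v)\ge r. \tag{3.2}$$

*The same equivalence holds if only continuously differentiable $\rho$ are considered.*

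PROOF. Since $d_p/\sqrt p=V\|z\|/\sqrt p$ converges in distribution to $V$, Theorem 2 applies.

Suppose (3.2) holds. If $V$ is constant, then $\mathrm E\,\rho(V/v)=1>r$. Otherwise $\mathrm E\,\rho(V/v)>\Pr(V=v)\ge r$, because $\rho$ is positive on $(0,1)$. In both cases $\gamma>v$, and (3.1) gives $\alpha_p\to0$.

If $v=\infty$, then $\liminf\alpha_p>0$ for every admissible $\rho$. Finally, suppose that $v<\infty$ and $\Pr(V=v)<r$. The powers $\rho_b^{\,j}$ of the biweight are admissible and continuously differentiable, and $\mathrm E\,\rho_b^{\,j}(V/v)\to\Pr(V=v)$ as $j\to\infty$. For $\rho=\rho_b^{\,j}$ with $j$ large, we thus have $\gamma<v$, and so $\liminf\alpha_p\ge\Pr(V>\gamma)>0$. □

**4. Three counterexamples.** Each family below is elliptical with finite fourth moments. In each, $c_p$ is tuned to the family itself, as in (2.1).

First take the multivariate $t$ distribution with $\nu>4$ degrees of freedom. Here $V^2=\nu/\chi^2_\nu$ is unbounded and has no atoms, so $\alpha_p\to\Pr(V>\gamma)>0$ for every admissible $\rho$.

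For an explicit limit, take the mixture $0.9\,N(0,I)+0.1\,N(0,9I)$, with the biweight and $r=1/2$. Then $V$ is $1$ or $3$, and

$$\mathrm E\,\rho_b(V)=1>\tfrac12,\qquad \mathrm E\,\rho_b(V/3)=0.9\cdot\tfrac{217}{729}+0.1<\tfrac12 .$$

Thus $1<\gamma<3$ and $\alpha_p\to0.1$.

These two examples locate the gap in the original argument. Two distinct squared coordinates of $Vz$ have covariance $\mathrm{Var}(V^2)$. If $B$ is the variance of each, then

$$\mathrm{Var}(d_p^2)=pB+p(p-1)\mathrm{Var}(V^2),$$

and Rocke's calculation omits the second term.

Lastly, one might read "fixed" as meaning that the density is proportional to $g(\|x\|)$ with the same $g$ in every dimension. The assertion fails under this reading too. Write $y_+=\max(y,0)$ and take $g(u)=\exp\{-(\ln u)_+^2/2\}$, which is nonincreasing and gives finite moments of all orders. The density of $\ln d_p$ is proportional to $\exp(py-y_+^2/2)$. This function equals $e^{p^2/2}e^{-(y-p)^2/2}$ for $y>0$ and has integral $1/p$ over $y\le0$. Hence $\ln d_p-p$ converges in distribution to $N(0,1)$. Theorem 2, with $a_p=e^p$ and $V$ lognormal, shows that $\alpha_p$ has a positive limit for every admissible $\rho$.

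**5. Conclusion.** For a fixed $\rho$ and breakdown point, concentration of the distances and monotonicity of the tuning equation are enough to drive the rejection probability to zero. Under normality, the exponential rate is then read off from two values of the function $ue^{-u^2/2}$. Rocke's case for letting $\rho$ depend on the dimension stands at the normal model. His limit does not extend to every elliptical reference distribution, since the distances may remain spread out in all dimensions.
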